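\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Short Proof of the Attack Probability Formula\\
for Blockchain Radio Access Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The security of a blockchain radio access network (B-RAN) is measured
by the probability that an attacker rewrites a block with $N$
confirmations. Ling, Le, Wang, Ding, and Gao computed this probability
under independent Poisson mining, without propagation delay or
pre-mining, for an attacker who gives up when $N_g\ge N$ blocks behind.
We give a short, self-contained proof of their formula. We express the
probability of one event in two ways, exchange the mining rates of the
two sides, and eliminate one unknown from the two resulting equations.
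The case of equal rates follows by continuity. No gambler's ruin
formula, recurrence, or optional stopping theorem is used. The same
argument gives the exact probability for $N_g<N$, where the original
formula needs a correction.
\end{abstract}

\section{Introduction}

A blockchain radio access network (B-RAN) records access agreements
between users and service providers on a shared ledger. A request is
served only after it has received $N$ confirmations. Waiting longer
makes it harder to replace the record by a secretly mined fork, which
is known as an alternative history attack or double spending. To choose
$N$, a designer needs the probability that this attack succeeds.

Ling \emph{et al.} \cite[Theorem 2]{Ling} determined that probability
for an attacker of arbitrary mining power who gives up when $N_g$
blocks behind. We regard this as the main theorem of \cite{Ling}. Of
the other two theorems there, one records the Markov property of a
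queue with exponential clocks, and the other forms a trade-off curve by
pairing a latency expression with the limit of the attack probability
as $N_g\to\infty$. We do not revisit the queuing analysis.

The problem has been studied under several conventions. Nakamoto
\cite{Nakamoto} combined the gambler's ruin formula with a Poisson
approximation of the attacker's progress. Rosenfeld \cite{Rosenfeld}
replaced the approximation by the negative binomial law. Grunspan and
P\'erez-Marco \cite{GP1} expressed the result by an incomplete beta
function, and Georgiadis and Zeilberger \cite{GZ} derived a recurrence
and refined asymptotics. Jang and Lee \cite{JL} counted attack paths
with generating functions. Closest to the present setting, Grunspan and
P\'erez-Marco \cite{GP2} (see also \cite[Theorem 11]{GP3}) treated a
give-up threshold for a minority attacker with pre-mining, by quoting
the two-barrier ruin formula. Kouvakis \emph{et al.} \cite{Kouvakis}
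carried the analysis of \cite{Ling} over to hierarchical B-RAN.

The proofs with a give-up threshold that we know of share three steps.
1) They condition on the attacker's lag at confirmation. 2) They solve,
or quote the solution of, a ruin problem for every possible lag.
3) They average the answers and rearrange the sum. Most of the work
lies in the second step. This note shows that the individual ruin
probabilities are not needed. Our contributions are as follows:
\begin{itemize}
\item We prove the formula of \cite{Ling}, for every positive mining
rate and all $N_g\ge N\ge1$, from one identity and its image under an
exchange of the two mining rates. The exchange is a classical device
(see Section III-C). Our step is to apply it to the whole attack,
including the wait for confirmations.
\item We obtain the exact probability for $1\le N_g<N$ by the same
argument. This shows that the condition $N_g\ge N$, which is implicit
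in \cite{Ling}, is necessary for the original formula.
\item We recover the monotonicity in $N_g$ and the limit that serves as
the security coordinate of the latency-security trade-off.
\end{itemize}
Section II specifies the model. Section III proves the theorem, states
its consequences, and compares the proof with earlier ones. Section IV
concludes. Table \ref{tab} lists the notation.

\begin{table}
\caption{Notation\label{tab}}
\centering
\begin{tabular}{|c|l|c|l|}
\hline
Symbol & Meaning & Symbol & Meaning\\
\hline\hline
$N$ & Confirmations required & $N_g$ & Give-up threshold\\
\hline
$\beta$ & Attacker's rate divided by the honest rate & $p,\ q$ & $1/(1+\beta),\ \beta/(1+\beta)$\\
\hline
$h,\ a$ & Numbers of honest and attacker's blocks & $h-a$ & Lag\\
\hline
$Y$ & Attacker's blocks at confirmation & $\pi_n$ & $\Pr\{Y=n\}$\\
\hline
$\mathsf S$ & Probability of success & $F$ & Probability of giving up\\
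\hline
\end{tabular}
\end{table}

\section{Mining Model}

\subsection{Block Generation}

We use the model of \cite{Ling}. The honest miners and the attacker
find blocks according to independent Poisson processes with rates
$\lambda^b$ and $\beta\lambda^b$, where $\beta>0$, and there is no
propagation delay. By the superposition property of Poisson processes,
successive blocks are independently honest with probability
$p=1/(1+\beta)$ and the attacker's with probability
$q=\beta/(1+\beta)$. A given initial sequence with $h$ honest blocks
and $a$ attacker's blocks therefore has probability $p^hq^a$. We call
this number its \emph{weight} and call $h-a$ its \emph{lag}. Since
$\beta=q/p$,
\begin{equation}
q^hp^a=\beta^{\,h-a}\,p^hq^a.\label{eq:swap}
\end{equation}
Thus exchanging $p$ and $q$ multiplies a weight by a factor that
depends only on the lag.

\subsection{Attacker's Model}

Fix positive integers $N$ and $N_g$. Both sides start with no blocks.
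The attacker mines in secret until the $N$th honest block appears, a
moment we call \emph{confirmation}. At or after confirmation, the
attack ends as soon as the lag is negative (the attacker succeeds) or
at least $N_g$ (the attacker gives up). We write
$\mathsf S(N,\beta,N_g)$ for the probability of success.

Let $Y$ be the number of the attacker's blocks at confirmation. If
$Y=n$, these blocks occupy any $n$ of the $n+N-1$ positions before the
$N$th honest block. Hence
\begin{equation}
\pi_n:=\Pr\{Y=n\}=\binom{n+N-1}{n}p^Nq^n.\label{eq:pi}
\end{equation}

\section{Security Considerations}

\subsection{Probability of Successful Attack}

\begin{thm}[{Ling \emph{et al.} \cite[Theorem 2]{Ling}}]\label{thm}
In the model of Section II, let $\beta>0$ and $N_g\ge N\ge1$. Then
\begin{equation}
\mathsf S(N,\beta,N_g)=
\begin{cases}
\displaystyle 1-\sum_{n=0}^{N}\binom{n+N-1}{n}p^Nq^n\,
\frac{1-\beta^{N-n+1}}{1-\beta^{N_g+1}} & \text{if }\beta\ne1,\\[3ex]
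\displaystyle 1-\sum_{n=0}^{N}\binom{n+N-1}{n}\frac1{2^{N+n}}\,
\frac{N-n+1}{N_g+1} & \text{if }\beta=1.
\end{cases}\label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
No attack survives $M=N+N_g$ consecutive honest blocks. So the attack
outlasts $kM$ blocks with probability at most $(1-p^M)^k$, which tends
to zero locally uniformly in $\beta$. Hence the probability $F$ of
giving up equals $1-\mathsf S$ and, as a locally uniform limit of
finite sums of weights, is continuous in $\beta$.

Call the attack \emph{contested} if $Y\le N$; any other attack succeeds
at confirmation. A contested attack has lag $N-Y\in[0,N_g]$ at
confirmation, so it ends with lag exactly $-1$ or exactly $N_g$. Let
$W$ be the probability that the attack is contested and succeeds. Then
\begin{equation}
W+F=\sum_{n=0}^{N}\pi_n.\label{eq:one}
\end{equation}

Each term of \eqref{eq:one} is the total weight of a set of block
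sequences, read up to the end of the attack on the left and up to
confirmation on the right. The sequences have lag $-1$ in $W$, lag
$N_g$ in $F$, and lag $N-n$ in $\pi_n$. The sets do not depend on $p$,
and \eqref{eq:one} holds for every $p\in(0,1)$, so we may exchange $p$
and $q$. By \eqref{eq:swap}, this gives
\begin{equation}
\beta^{-1}W+\beta^{N_g}F=\sum_{n=0}^{N}\beta^{N-n}\pi_n.\label{eq:two}
\end{equation}
Subtracting $\beta$ times \eqref{eq:two} from \eqref{eq:one} leaves
\[
\left(1-\beta^{N_g+1}\right)F=\sum_{n=0}^{N}\left(1-\beta^{N-n+1}\right)\pi_n.
\]
This is \eqref{eq:main} for $\beta\ne1$. Letting $\beta\to1$ in that
case of \eqref{eq:main} gives the other.
\end{proof}

The proof also accounts for the shape of the formula. The two sums
$\sum\pi_n$ and $\sum\beta^{N-n}\pi_n$ are the probabilities of a
contested attack before and after the two sides trade their mining
rates. The exponent $N_g+1$ is the distance between the two lags at
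which a contested attack can end.

\subsection{Impact of the Attacker's Strategy}

The statement in \cite{Ling} places no condition on $N_g$, although its
proof describes $N_g$ as typically exceeding $N$. To cover every
threshold, put
\begin{equation}
r_n=\frac{1+\beta+\cdots+\beta^{N-n}}{1+\beta+\cdots+\beta^{N_g}},
\qquad 0\le n\le N,\label{eq:r}
\end{equation}
so that both cases of \eqref{eq:main} read
$\mathsf S=1-\sum_{n=0}^N\pi_nr_n$.

\begin{cor}\label{cor:all}
For all $\beta>0$ and $N,N_g\ge1$,
\begin{equation}
\mathsf S(N,\beta,N_g)=1-\sum_{n=0}^{N}\pi_n\min\{1,r_n\}.\label{eq:all}
\end{equation}
In particular, \eqref{eq:main} holds if and only if $N_g\ge N$.
\end{cor}
\begin{proof}
See Appendix A.
\end{proof}

Theorem \ref{thm} thus covers the whole range in which the original
formula is true. Outside that range, the formula understates the risk
and can even be negative: for $N=2$, $N_g=1$, and $\beta=1/9$, it gives
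$-0.00287$. The ruin probabilities computed in \cite[Appendix A]{Ling}
agree with \eqref{eq:all}; only the final rearrangement there requires
$N_g\ge N$.

\begin{cor}[{\cite[Corollary 2]{Ling}}]\label{cor:limit}
For fixed $N\ge1$ and $\beta>0$, the probability
$\mathsf S(N,\beta,N_g)$ is strictly increasing in $N_g$, and
\begin{equation}
\lim_{N_g\to\infty}\mathsf S(N,\beta,N_g)=
\begin{cases}
1-\sum_{n=0}^{N}\pi_n\left(1-\beta^{N-n+1}\right) & \text{if }\beta<1,\\
1 & \text{if }\beta\ge1.
\end{cases}\label{eq:limit}
\end{equation}
\end{cor}
\begin{proof}
See Appendix B.
\end{proof}

This limit is the security level plotted against latency in
\cite[Theorem 3]{Ling}.

\subsection{Relation to Existing Proofs}

The proof in \cite{Ling} introduces one unknown for each lag, derives a
second-order recurrence, solves it separately for $\beta\ne1$ and
$\beta=1$, and substitutes the solution into an infinite negative
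binomial sum. The proof in \cite{GP2} imports that solution from the
theory of gambler's ruin \cite[Ch.~XIV]{Feller}. One can shorten the
ruin computation by de Moivre's fair game argument \cite{deMoivre}
(see \cite[Sec.~3.12]{EH}). One then restarts the walk at confirmation,
verifies that $\beta^{h-a}$ is a martingale, applies optional stopping,
and averages over $Y$. Our proof shares with that route the count
\eqref{eq:pi}, the termination bound, and the need to treat $\beta=1$.
It replaces all the remaining steps by a substitution in
\eqref{eq:one}. It has two unknowns, whatever $N$ and $N_g$ are, and
uses no conditional probability or expectation.

The exchange of $p$ and $q$ is not new. The factor in \eqref{eq:swap}
is de Moivre's martingale viewed as a likelihood ratio, and the passage
from \eqref{eq:one} to \eqref{eq:two} is an elementary instance of
Wald's likelihood ratio argument \cite{Wald}. Related symmetries appear
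in work on the duration of the ruin game by Stern \cite{Stern}, Samuels
\cite{Samuels}, and Beyer and Waterman \cite{BW}. Grunspan and
P\'erez-Marco \cite{GP1,GP2} exchange $p$ and $q$ in the negative
binomial weights, as on the right side of \eqref{eq:two}, to evaluate a
sum obtained from the ruin formula. What we add is that making the same
exchange on the left side removes the need for the ruin formula. We
have not seen this derivation in the literature on double spending.

\section{Conclusions}

Under the mining model of \cite{Ling} and for $N_g\ge N$, the
probability of an alternative history attack follows from counting
contested attacks at confirmation and at their end, once for each
assignment of the two mining rates. For $N_g<N$, the same count shows
that the ratios in the formula must be capped at one.

\appendix

\subsection{Proof of Corollary \ref{cor:all}}
\begin{proof}
By \eqref{eq:r}, $r_n>1$ exactly when $n<N-N_g$. If $N_g\ge N$, no such
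$n$ exists, and \eqref{eq:all} is Theorem \ref{thm}.

Let $N_g<N$. At confirmation, the attacker gives up if $Y<N-N_g$ and
succeeds if $Y>N$. Now call the attack contested if $N-N_g\le Y\le N$,
which again means that its lag at confirmation lies in $[0,N_g]$. Let
$F'$ be the probability that the attack is contested and the attacker
gives up. The termination bound is unchanged, and \eqref{eq:one} and
\eqref{eq:two} hold for the same reasons as before, with $F'$ in place
of $F$ and with the sums starting at $n=N-N_g$. Eliminating $W$, and
using continuity at $\beta=1$, gives $F'=\sum_{n=N-N_g}^{N}\pi_nr_n$.
Therefore
\[
1-\mathsf S=\sum_{n=0}^{N-N_g-1}\pi_n+\sum_{n=N-N_g}^{N}\pi_nr_n,
\]
which is \eqref{eq:all}. Since $\pi_0>0$ and $r_0>1$, the right side of
\eqref{eq:main} is strictly smaller than $\mathsf S$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:limit}}
\begin{proof}
In \eqref{eq:all}, the positive numbers $\pi_n$ do not depend on $N_g$.
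Each $r_n$ decreases strictly with $N_g$, and $r_N<1$, so $\mathsf S$
increases strictly. As $N_g\to\infty$, the ratio $r_n$ tends to
$1-\beta^{N-n+1}$ if $\beta<1$ and to $0$ if $\beta\ge1$. Substituting
these limits into the finite sum \eqref{eq:all} gives \eqref{eq:limit}.
\end{proof}

\end{document}
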